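# Conjugate kernels of trained deep networks are spectrally accurate surrogates for the tangent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refitting the last layer of a trained Tanh network often lowers its error by orders of magnitude, and does about as well as regression with the full Neural Tangent Kernel (NTK). Known approximation rates for such fits require hidden weights that are designed or independently sampled. We prove a theorem that applies to trained weights. Consider Tanh networks of fixed depth and width $m$ on $[-1,1]^d$, with polynomially bounded weights and polylogarithmic pre-activations. We show that the last hidden layer reproduces all polynomials of degree $n\le m^{1/d}/\kappa$ with error $e^{-n}$, where $\kappa=\mathrm{polylog}(m)\ln(1/\rho)$. The exceptions fill a fraction at most $\rho^m$ of *every* parameter cube of side $\rho$. Thus the Conjugate Kernel (CK) attains nearly optimal approximation rates and reproduces every NTK predictor with exponential accuracy. The conclusion holds for any optimizer after an inverse-polynomial perturbation of its output. It holds without perturbation after any fixed number of stochastic gradient steps of generic size in the feature-learning regime. We deduce test error bounds for function and logistic regression, and show that the dependence of the coefficient bound on $\rho$ is unavoidable.

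**Keywords:** Conjugate Kernel, Neural Tangent Kernel, Last-layer retraining, Spectral accuracy, Feature learning, Smoothed analysis

## 1 Introduction

A trained neural network comes with two natural linear models. The first uses the derivatives of the output with respect to all parameters as features, and its kernel is the empirical Neural Tangent Kernel (NTK) [2]. The second uses only the last hidden layer, and its kernel is the much cheaper Conjugate Kernel (CK) [3]. For Tanh networks on low-dimensional inputs, Qadeer et al. [1] found that the two give nearly the same test error and that both far outperform the parent network. The effect persisted throughout training and disappeared for ReLU. Similar gains have since been reported for physics-informed networks [4].

It is not clear why $m$ neurons left behind by an optimizer should do the work of roughly $m^2$ tangent features. The bounds in [1] involve constants that depend on the fits being compared, and the constant for regression diverges as the NTK fit becomes accurate. Other comparisons concern random initialization [3, 5] or infinite width [6], or take the distance from the tangent features to the last-layer span as given [7].

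Approximation theory gives sharp or spectral rates for one hidden layer with designed or independently sampled weights [8–11]. Trained neurons are neither designed nor independent, and in a deep network the earlier layers could destroy information before it reaches them. The closest result we know for trained deep networks is that of Chen et al. [12]. They show that, at infinite width, the features of a finite training set remain linearly independent under the maximal update parametrization [13]. This gives no approximation rate.

In this article, we prove that the networks whose last hidden layer is not spectrally accurate form a uniformly thin subset of parameter space (Theorem 4.1). Because the estimate holds in every small cube, it passes to trained weights (Section 5). For these networks, a width polylogarithmic in $1/\epsilon$ lets the CK reproduce every normalized NTK predictor to accuracy $\epsilon$. Sections 6 and 7 turn this into test error comparisons whose constants do not depend on the target, and Section 8 gives lower bounds.

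The proof shows that most neurons are almost exact combinations of the others, and that a generic neuron can be so only when the others already reproduce all polynomials of the relevant degree. Several ingredients are classical: the pigeonhole argument of Siegel's lemma, the extraction of monomials by differentiating in the weights [8], and Cartan-type bounds on small values of analytic functions [15, 16]. Related small-value bounds are used for random snapshots in reduced basis methods [17], and the perturbation viewpoint is that of smoothed analysis [14].

## 2 Preliminaries

Let $Z=[-1,1]^d$ and $z^{(0)}=x\in Z$. We consider networks

$$h^{(l)}=W^{(l)}z^{(l-1)}+b^{(l)},\qquad z^{(l)}=\tanh h^{(l)}\quad(1\le l\le L),\qquad f_{\rm NN}=W^{(L+1)}z^{(L)}+b^{(L+1)},$$

with scalar output and hidden widths $d_1,\dots,d_L$. Let $m=\min_l d_l$, and let $\theta\in\mathbb R^P$ collect the parameters. The two feature maps are

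$$\Phi_{\rm NTK}=\nabla_\theta f_{\rm NN},\qquad \Phi_{\rm CK}=(z^{(L)},1).$$

We write $|\cdot|_p$ for vector norms, $\|\cdot\|_\infty$ for the supremum norm on $Z$, and $\Pi_n$ for the polynomials of degree at most $n$ in each variable. Cubes are axis-parallel. Constants $C,C_0,C_1,\ldots\ge1$ depend only on $d$ unless stated otherwise, and $C$ may change from line to line.

For $a>0$, define the Bernstein polyellipse and its norm by

$$E_a=\{(\cos\zeta_1,\dots,\cos\zeta_d):|\operatorname{Im}\zeta_i|<a\},\qquad \|g\|_{E_a}=\sup_{E_a}|g|.$$

Let $X_a$ be the complex Banach space of bounded holomorphic functions on $E_a$.

**Lemma 2.1.** *Let $g\in X_a$.*

*(a) $E_a$ contains the closed polydisc of radius $a$ about $0$. If $x\in E_a$, $b>a$ and $|y-x|_\infty\le(b^2-a^2)/2$, then $y\in E_b$.*

*(b) $\|q\|_{E_a}\le e^{adn}\|q\|_\infty$ for $q\in\Pi_n$.*

*(c) $\|g\|_{E_{sa}}\le\|g\|_\infty^{1-s}\|g\|_{E_a}^s$ for $0<s<1$.*

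*(d) If $a\le1$, $t\ge1$ and $k\ge C_0t/a^2$, some $q\in\Pi_k$ satisfies $\|g-q\|_{E_{a/2}}\le e^{-t}\|g\|_{E_a}$. It is real if $g$ is real on $Z$.*

**Proof.** Each factor of $E_a$ is the ellipse $|x-1|+|x+1|<2\cosh a$. Its minor semi-axis is $\sinh a>a$, and $\cosh b-\cosh a\ge(b^2-a^2)/2$. This gives (a). Part (b) is Bernstein's inequality in each variable. Part (c) is the three-lines theorem for $\zeta\mapsto g(\cos(\xi+\zeta y))$ with $\xi,y\in\mathbb R^d$.

For (d), the Fourier coefficient of $g(\cos\zeta)$ with index $\nu$ is at most $e^{-a|\nu|_1}\|g\|_{E_a}$. Discarding those with $|\nu|_\infty>k$ leaves a polynomial, with error at most $d(8/a)^de^{-ak/2}\|g\|_{E_a}$ on $E_{a/2}$. ∎

We also use the elementary bounds

$$|\tanh\zeta|\le1\ \text{ if }|\operatorname{Im}\zeta|\le\pi/4,\qquad |\tanh\zeta|<2\ \text{ if }|\operatorname{Re}\zeta|\ge1. \tag{1}$$

By the partial fraction expansion of $\tanh$, its Taylor coefficients $\alpha_k$ at $0$ satisfy

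$$|\alpha_k|=2(2/\pi)^{k+1}\sum_{i\ge0}(2i+1)^{-k-1}\ge2^{-k}\qquad(k\text{ odd}). \tag{2}$$

## 3 Problem formulation

Fix $H,B\ge1$. We call $\theta$ **regular**, or $(H,B)$-regular, if $|\theta|_\infty\le B$ and all hidden pre-activations are bounded by $H$ on $Z$. The condition on the pre-activations keeps neurons from degenerating into step functions. Set

$$\Lambda=200H\ln(2BP),\qquad r=\Lambda^{-L}.$$

The size and number of the weights enter only through a logarithm.

For $\kappa\ge1$, we call $\theta$ **$\kappa$-spectral** if the following holds. For every integer $1\le n\le m^{1/d}/\kappa$ and every real $q\in\Pi_n$ with $\|q\|_\infty\le1$, there is a real vector $c$ with

$$\|q-c^\top\Phi_{\rm CK}\|_\infty\le e^{-n},\qquad |c|_1\le e^{\kappa n}. \tag{3}$$

The next two lemmas reduce the comparison of the kernels to this property.

**Lemma 3.1.** *If $\theta$ is regular, every hidden pre-activation $h$ is holomorphic on $E_r$ and satisfies there*

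$$|\operatorname{Re}h|\le H+1,\qquad|\operatorname{Im}h|\le1/36. \tag{4}$$

*Moreover, $\|\gamma^\top\Phi_{\rm NTK}\|_{E_r}\le e^{1/r}|\gamma|_2$ for all $\gamma\in\mathbb R^P$.*

**Proof.** Suppose the entries of $z^{(l-1)}$ are holomorphic and bounded by $2$ on $E_a$, where $a=\Lambda^{1-l}$. This is true for $l=1$. An entry $h$ of $h^{(l)}$ is then bounded by $2BP$ on $E_a$. By Lemma 2.1(c), it is bounded by $eH$ on $E_s$, where $s=a/\ln(2BP)$.

For real $\xi,y$ with $|y|_\infty\le1$, put $u(\zeta)=h(\cos(\xi+\zeta y))$. Cauchy's estimate gives $|u'|\le2eH/s$ for $|\operatorname{Im}\zeta|\le s/2$. Hence

$$|u(it)-u(0)|\le e/100<1/36\qquad\text{for }0\le t\le s/(200H)=a/\Lambda.$$

Since $u(0)\in[-H,H]$, (4) holds on $E_{a/\Lambda}$. By (1), the entries of $z^{(l)}$ are bounded by $1$ there, which continues the induction.

Finally, $|\tanh'h|=|1-\tanh^2h|\le2$ on $E_r$. The chain rule bounds each tangent feature by $4B(2BP)^{L-1}$, so their moduli sum to at most $(2BP)^{L+1}\le e^{1/r}$. ∎

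**Lemma 3.2.** *Let $\theta$ be $\kappa$-spectral, and let $\Phi_{\rm NTK}$ be evaluated at any regular parameter. Put $K=8C_0\kappa r^{-3}$. If $0<\epsilon\le1/e$ and $m\ge(K\ln(1/\epsilon))^d$, then for every $\gamma$ there is a $c$ with*

$$\|\gamma^\top\Phi_{\rm NTK}-c^\top\Phi_{\rm CK}\|_\infty\le\epsilon|\gamma|_2,\qquad|c|_1\le\epsilon^{-K}|\gamma|_2. \tag{5}$$

**Proof.** Take $|\gamma|_2=1$, $t=3r^{-1}\ln(1/\epsilon)$ and $n=\lceil C_0t/r^2\rceil$, so that $2\kappa n\le K\ln(1/\epsilon)$. By Lemmas 3.1 and 2.1(d), $\gamma^\top\Phi_{\rm NTK}$ is within $e^{1/r-t}$ of some $q\in\Pi_n$ with $\|q\|_\infty\le2e^{1/r}$. Applying (3) to $q$ gives total error at most $3e^{1/r-t}\le\epsilon$, with $|c|_1\le2e^{1/r+\kappa n}\le e^{2\kappa n}$. ∎

Regularity alone cannot imply (3), since all the last-layer neurons might coincide. Our task is to show that such failures are rare in every part of parameter space.

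## 4 The span of the last hidden layer

### 4.1 Preliminaries

Let $\phi_1,\dots,\phi_m\in X_r$ be real on $Z$. We call $\phi_j$ **$t$-redundant** if there are real coefficients with

$$\Big\|\phi_j-\sum_{i<j}c_i\phi_i\Big\|_{E_{r/2}}\le e^{-t},\qquad|c|_1\le e^{3t}.$$

We expose the neurons of a layer one at a time and establish two facts:

(a) most neurons are redundant, whatever their weights;

(b) a new neuron is very unlikely to be redundant as long as its predecessors miss some polynomial of moderate degree.

Together these force the layer to reproduce polynomials. In particular, it reproduces the coordinates $x_i$, which is what (b) needs in the next layer.

### 4.2 Two lemmas

**Lemma 4.1.** *If $\|\phi_j\|_{E_r}\le1$ for all $j$ and $t\ge C_1/r^2$, then at most $(C_1t/r^2)^d$ of the $\phi_j$ are not $t$-redundant.*

**Proof.** Let $k=\lceil4C_0t/r^2\rceil$, $D=(k+1)^d$ and $J=2D$. For $C_1$ large, $J\le(C_1t/r^2)^d$ and $J\le e^t/10$. It suffices to find a redundant function among any $J$ of the $\phi_j$.

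By Lemma 2.1(d), these $J$ functions are within $e^{-4t}$ on $E_{r/2}$ of real polynomials $q_j\in\Pi_k$. Put $I=\lceil e^{2t}\rceil$. The $I^J$ sums $\sum n_jq_j$ with $n_j\in\{0,\dots,I-1\}$ lie in a ball of radius $2IJ$ in a real normed space of dimension $D$. If they were pairwise more than $e^{-t}/2$ apart, comparing volumes would give

$$I^{2D}\le(1+8IJe^t)^D<I^{2D}.$$

Subtracting two close sums yields integers $n_j$, not all zero, with $\sum|n_j|\le e^{3t}/10$ and

$$\Big\|\sum n_j\phi_j\Big\|_{E_{r/2}}\le e^{-t}/2+e^{-t}/10.$$

Dividing by the last nonzero $n_j$ finishes the proof. ∎

The next lemma says that a functional which detects a polynomial also detects a small neuron, even if that neuron receives only a distorted copy $\psi$ of the input.

**Lemma 4.2.** *Let $a\le1$, and let $\psi:E_a\to\mathbb C^d$ be holomorphic with $|\psi(x)-x|_\infty\le a^2/64$. Let $\mu$ be a linear functional of norm at most one on $X_{a/8}$. Suppose $|\mu(q)|\ge e^{-n}$ for some $q\in\Pi_n$ with $n\ge1$ and $\|q\|_\infty\le1$. Then, for some $y\in[-1,1]^{d+1}$, the function*

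$$h_y=\frac{y_0+\sum_{i=1}^dy_i\psi_i}{36(2d+1)}$$

*satisfies $\|h_y\|_{E_a}\le1/36$ and $|\mu(\tanh h_y)|\ge2e^{-C_2n/a^2}$.*

**Proof.** The first bound holds for every $y$ because $|\psi_i|<2$.

We first invert $\psi$. Fix $v\in E_{a/2}$. By Lemma 2.1(a) and Cauchy's estimate, $x\mapsto v+x-\psi(x)$ maps the closed polydisc of radius $a^2/8$ about $v$ into itself, with Lipschitz constant at most $1/16$. Its fixed point $\chi(v)\in E_a$ is holomorphic in $v$, as a uniform limit of iterates. For $x\in E_{a/8}$, Lemma 2.1(a) gives $\psi(x)\in E_{a/4}$, and uniqueness gives $\chi(\psi(x))=x$.

By Lemma 2.1(b), $q\circ\chi$ is bounded by $e^{dn}$ on $E_{a/2}$. By (d), it is within $e^{-2n}$ on $E_{a/4}$ of some $\tilde q\in\Pi_k$, where $n\le k\le Cn/a^2$. Therefore

$$|\mu(\tilde q\circ\psi)|\ge e^{-n}-e^{-2n}\ge e^{-2n}.$$

By (a), (b) and Cauchy's estimate, each of the $(k+1)^d$ monomial coefficients of $\tilde q$ is at most $2e^{dn+dk}$. Hence $|\mu(\psi^\nu)|\ge e^{-Ck}$ for some multi-index with $|\nu|_\infty\le k$.

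Now let $F(y)=\mu(\tanh h_y)$. On the polyellipse $E_2$ in $d+1$ variables we have $|h_y|<1/9$, so $F$ is holomorphic and bounded by $1$. Choose $j\in\{0,1\}$ so that $j+|\nu|_1$ is odd. By (2), the Taylor coefficient of $y_0^jy_1^{\nu_1}\cdots y_d^{\nu_d}$ in $F$ has modulus at least

$$\big(72(2d+1)\big)^{-j-|\nu|_1}|\mu(\psi^\nu)|\ge e^{-Ck}.$$

By (a) and (c), this coefficient is also at most $\|F\|_{E_1}\le\max_{[-1,1]^{d+1}}|F|^{1/2}$. The claim follows. ∎

### 4.3 From one neuron to most neurons

The neuron of Lemma 4.2 may be far from the trained weights. We carry its lower bound to them along line segments. For $A\ge1$, put

$$\sigma=(14H)^{-8},\qquad\beta=\sigma^2/(8A).$$

**Lemma 4.3.** *Let $h_*,v\in X_a$ satisfy $|h_*|\le1/36$, $|\operatorname{Re}v|\le6H$ and $|\operatorname{Im}v|\le1/9$. Let $\mu$ have norm at most one on $X_a$, and put $G(s)=\mu(\tanh(h_*+sv))$. If $|G(0)|\ge2e^{-A}$, then for $t>0$,*

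$$\operatorname{vol}\{s\in[0,1]:|G(s)|\le2e^{-t}\}\le14\sigma^{-1}e^{-\beta t}.$$

**Proof.** For $|\omega|<1$, define

$$\varphi(\omega)=\frac{2(p-1)}{p+12H},\qquad p=\Big(\frac{1+\omega}{1-\omega}\Big)^{1/8}.$$

Then $\varphi(0)=0$ and $|\varphi|\le2$. Also, $\varphi+1/(6H)$ is a positive multiple of $1/(1+12H/p)$, whose argument is less than $\pi/16$ in modulus. Thus

$$|\operatorname{Im}\varphi|\le\tfrac15\big(|\operatorname{Re}\varphi|+1/(6H)\big).$$

At a point of $E_a$, write $\zeta=h_*+\varphi v=\zeta_0+\zeta_1$ with $\zeta_1=\varphi\operatorname{Re}v$. Then $|\zeta_0|\le1/4$ and $|\operatorname{Im}\zeta_1|\le(|\operatorname{Re}\zeta_1|+1)/5$. So $|\operatorname{Re}\zeta|\le1$ implies $|\operatorname{Im}\zeta|\le0.7<\pi/4$. Hence $\zeta$ stays a fixed distance from the poles of $\tanh$. By (1), $F=\frac12G\circ\varphi$ is holomorphic in the unit disc, with $|F|\le1$ and $|F(0)|\ge e^{-A}$.

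Factoring out the Blaschke product of the zeros $\omega_k$ gives

$$-\ln|F(\omega)|=u(\omega)+\sum_k\ln\Big|\frac{1-\bar\omega_k\omega}{\omega-\omega_k}\Big|,\qquad u(0)+\sum_k(1-|\omega_k|)\le A,$$

with $u\ge0$ harmonic. Let $0\le\omega\le1-\sigma$. Harnack's inequality gives $u(\omega)\le2u(0)/\sigma$. A zero with $|\omega_k|\ge1-\sigma/2$ contributes

$$\frac12\ln\Big(1+\frac{(1-\omega^2)(1-|\omega_k|^2)}{|\omega-\omega_k|^2}\Big)\le\frac{4(1-|\omega_k|)}{\sigma^2}.$$

These terms and $u$ total at most $4A/\sigma^2$. There are $J\le2A/\sigma$ other zeros, and each contributes at most $\ln(2/|\omega-\omega_k|)$. Since $\beta J\le1/2$, the arithmetic-geometric mean inequality gives

$$|F(\omega)|^{-\beta}\le e^{1/2}\,\frac1J\sum_{k=1}^J\Big(\frac2{|\omega-\omega_k|}\Big)^{1/2},$$

where the average is read as $1$ if $J=0$. Each summand has integral at most $4$ over $[0,1]$, so $\int_0^{1-\sigma}|F|^{-\beta}\le7$.

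By Markov's inequality, $|F|\le e^{-t}$ on a subset of $[0,1-\sigma]$ of length at most $7e^{-\beta t}$. The image of $[0,1-\sigma]$ under $\varphi$ contains $[0,1]$, because $\varphi=1$ at $p=12H+2\le14H$. On this interval $|\varphi'|\le2/\sigma$ by Cauchy's estimate, which proves the lemma. ∎

**Lemma 4.4.** *Let $z$ be a vector of at most $P$ functions in $X_a$, and let $\mu$ have norm at most one. Suppose $w_*$ is real, $|w_*|_\infty\le R$ for some $R\ge B$, and $h_*=w_*^\top z$ satisfies $|h_*|\le1/36$ and $|\mu(\tanh h_*)|\ge2e^{-A}$.*

*In a cube $Q$ of side $\rho\le1/2$, let $\mathcal E$ be the set of $w$ such that $|w|_\infty\le B$, the function $w^\top z$ satisfies (4) on $E_a$, and $|\mu(\tanh w^\top z)|\le2e^{-t}$. Then*

$$\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}Q}\le\frac{305PR}{\rho\sigma}\,e^{-\beta t}.$$

**Proof.** Let $\delta=\rho/(8PR)$. For $1-\delta\le s\le1$, consider the dilate $\mathcal E_s=w_*+(\mathcal E-w_*)/s$, whose volume is at least that of $\mathcal E$. Points move by at most $4\delta R=\rho/(2P)$ in each coordinate. All the dilates therefore lie in one cube of volume at most $e\operatorname{vol}Q$.

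If $w'$ belongs to some dilate, then $v=(w'-w_*)^\top z$ satisfies the hypotheses of Lemma 4.3. Furthermore, $w'\in\mathcal E_s$ implies $|G(s)|\le2e^{-t}$. By Fubini's theorem,

$$\delta\operatorname{vol}\mathcal E\le\int_{1-\delta}^1\operatorname{vol}\mathcal E_s\,ds\le e\operatorname{vol}Q\cdot14\sigma^{-1}e^{-\beta t}.\qquad∎$$

### 4.4 Approximation properties

Let $\theta$ be uniformly distributed in a cube of side $\rho\le1/2$. The weight vectors of different neurons are then independent, though not identically distributed. Call a neuron **tame** if its weights and bias are bounded by $B$ and its pre-activation is holomorphic and satisfies (4) on $E_r$. By Lemma 3.1, every neuron of a regular network is tame. Set

$$a_l=8^{-l}r,\qquad R_0=2BPH/\rho,\qquad\Gamma=C_3H^{16}a_L^{-2},$$

with $C_3$ chosen below. A family of neurons in layer $l$ **reproduces $(n,R)$** if every real $q\in\Pi_n$ with $\|q\|_\infty\le1$ is within $e^{-n}$ on $E_{a_l}$ of a real combination of them with $|c|_1\le R$.

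**Lemma 4.5.** *Fix tame layers $1,\dots,l-1$. Suppose each coordinate $x_i$ is within $a_{l-1}^2/64$ on $E_{a_{l-1}}$ of a real combination $\psi_i$ of the entries of $z^{(l-1)}$, with $|c|_1\le R$ and $R\ge R_0$. Let $n\ge1$ and $t=\Gamma n\ln R$, and assume $m\ge2(C_1t/r^2)^d$. Then the probability that layer $l$ is tame but does not reproduce $(n,e^{5t})$ is at most $(\rho/P)^m$.*

**Proof.** We take $C_3$ large enough that $t\ge C_1/r^2$ and $t\ge dn$. Let $\phi_1,\dots,\phi_m$ be the first $m$ neurons of the layer. Let $\mathcal A_j$ be the event that

- $\phi_1,\dots,\phi_j$ are tame,
- $\phi_1,\dots,\phi_{j-1}$ do not reproduce $(n,e^{5t})$, and
- $\phi_j$ is $t$-redundant.

Condition on tame $\phi_1,\dots,\phi_{j-1}$ that fail to reproduce some $q$. Complex coefficients do no better than real ones, as we see by averaging a residual $g(x)$ with $\overline{g(\bar x)}$. The Hahn–Banach theorem therefore gives a functional $\mu$ of norm one on $X_{a_l}$ with

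$$|\mu(q)|\ge e^{-n}+e^{5t}\max_{i<j}|\mu(\phi_i)|.$$

Since $|\mu(q)|\le e^{dn}\le e^t$, we have $|\mu(\phi_i)|\le e^{-4t}$ for $i<j$. If $\phi_j$ is $t$-redundant, it follows that

$$|\mu(\phi_j)|\le e^{-t}+e^{3t}e^{-4t}=2e^{-t}.$$

Apply Lemma 4.2 with $a=a_{l-1}$. The resulting $h_y$ has the form $w_*^\top(z^{(l-1)},1)$ with $|w_*|_\infty\le R$. Lemma 4.4 on $E_{a_l}$, with $A=C_2n/a_L^2$, now gives

$$\mathbb P(\mathcal A_j\mid\text{earlier neurons})\le\frac{305PR}{\rho\sigma}\,R^{-C_3/(8\cdot14^{16}C_2)}\le\Big(\frac\rho{2P}\Big)^2.$$

The last inequality holds for $C_3$ large, because $R\ge2BPH/\rho$.

If the layer is tame and fails to reproduce $(n,e^{5t})$, so does every initial segment of it. By Lemma 4.1, at least $m/2$ of the $\mathcal A_j$ then occur. Successive conditioning and a union bound over subsets bound the probability of this by $2^m(\rho/2P)^m$. ∎

**Theorem 4.1.** *There is a constant $C=C(d)$ with the following property. Let $H,B\ge1$, $0<\rho\le1/2$ and*

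$$\kappa=\Lambda^{CL^2}\ln(1/\rho). \tag{6}$$

*In every cube of side $\rho$ in $\mathbb R^P$, the parameters that are $(H,B)$-regular but not $\kappa$-spectral occupy a fraction at most $\rho^m$ of the volume.*

**Proof.** Let $n_0=\lceil\ln(64/a_L^2)\rceil$, and define $R_l$ by $\ln R_l=(5\Gamma n_0)^l\ln R_0$. We have $\Gamma n_0\le\Lambda^{CL}$ and $\ln R_0\le\Lambda\ln(1/\rho)$. The constant in (6) can therefore be chosen so that

$$\kappa\ge2C_1r^{-2}(5\Gamma n_0)^L\ln R_0. \tag{7}$$

We may assume $m\ge\kappa^d$, since otherwise there is nothing to prove.

Apply Lemma 4.5 successively to the layers $l<L$, with $n=n_0$ and $R=R_{l-1}$. The width condition follows from (7). The hypothesis on the coordinates is trivial for $l=1$. If layer $l$ reproduces $(n_0,R_l)$, taking $q=x_i$ gives that hypothesis for layer $l+1$.

For layer $L$, apply the lemma with $R=R_{L-1}$ and each $n\le m^{1/d}/\kappa$. By (7), the width condition holds and $5t\le\kappa n$, which gives (3). We have excluded at most $L-1+m\le P$ events, each of probability at most $(\rho/P)^m$. ∎

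**Remark 4.1.** If $\theta$ is $\kappa$-spectral and $n=\lfloor m^{1/d}/\kappa\rfloor\ge1$, every continuous $f$ satisfies

$$\min_c\|f-c^\top\Phi_{\rm CK}\|_\infty\le\min_{q\in\Pi_n}\|f-q\|_\infty+2e^{-n}\|f\|_\infty.$$

This is $O(\kappa^sm^{-s/d})$ for $f\in C^s$, and $O(e^{-c_fm^{1/d}/\kappa})$ with $c_f>0$ for analytic $f$. Apart from $\kappa$, these are the best rates that any linear space of dimension $O(m)$ attains on such classes [18]. The target need not be the one on which the network was trained.

## 5 Application to trained networks

### 5.1 An arbitrary optimizer

**Theorem 5.1.** *Let $\bar\theta$ be any $(H,B)$-regular parameter, and let $\rho\le(2BP)^{-L-1}$. Add independent uniform noise from $[-\rho/2,\rho/2]$ to its entries. The output changes by at most $\rho(2BP)^{L+1}$ on $Z$, and the new network is $(2H,2B)$-regular. With probability at least $1-\rho^m$, it is $\kappa$-spectral with $\kappa=\Lambda^{CL^2}\ln(1/\rho)$.*

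**Proof.** The largest change $\delta_l$ in a pre-activation of layer $l$ satisfies $\delta_l\le P\rho+BP\delta_{l-1}$, with $\delta_0=0$. Hence $\delta_l\le\rho(2BP)^l\le1$ for $l\le L+1$. Apply Theorem 4.1 with $(2H,2B)$. ∎

By Lemma 3.2, the perturbed CK also reproduces the NTK predictors of the *original* network.

### 5.2 Training without perturbation

The randomness of the initialization can replace the added noise. Write the trained weights as $\theta=\Psi(\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^P$. We say that the run from $\xi$ has **distortion at most $\Delta\ge1$** if

- $|\xi|_2\le\Delta$ and $\|D\Psi(\xi)^{-1}\|\le\Delta$, and
- $\Psi$ is $C^2$, with $\|D^2\Psi\|\le\Delta$, on the ball of radius $1/\Delta$ about $\xi$.

Derivatives are measured in Euclidean operator norms. We do not assume that $\Psi$ is globally injective.

**Theorem 5.2.** *Let $\rho=(2P\Delta)^{-4}$, and define $\kappa$ by (6). The probability that the run has distortion at most $\Delta$ and ends at a regular network that is not $\kappa$-spectral is at most $8\rho^m$.*

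**Proof.** Let $\mathcal B$ be the set of regular parameters that are not $\kappa$-spectral. Tile the space of initializations by cubes of side $s=(2P\Delta)^{-2}$. Consider a tile $U$ containing a point $\xi_*$ of distortion at most $\Delta$.

Let $\mathcal T$ be the affine approximation of $\Psi$ at $\xi_*$, and put $J=|\det D\Psi(\xi_*)|$. On $U$,

$$\|D(\mathcal T^{-1}\Psi)-I\|\le\Delta^2s\sqrt P=\tfrac14P^{-3/2}.$$

So $\mathcal T^{-1}\Psi$ is injective on $U$, has Jacobian determinant at least $3/4$, and moves points by at most $s/(4P)$.

Tile parameter space by cubes of side $\rho$, and let $V$ be the union of those meeting $\Psi(U)$. Every point of $\mathcal T^{-1}V$ is within $s/(4P)+\Delta\rho\sqrt P\le s/(2P)$ of $U$. Hence $\operatorname{vol}V\le eJ\operatorname{vol}U$. Applying Theorem 4.1 to each cube of $V$,

$$\tfrac34J\operatorname{vol}(U\cap\Psi^{-1}\mathcal B)\le\operatorname{vol}(V\cap\mathcal B)\le\rho^m\,eJ\operatorname{vol}U.$$

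The Gaussian density varies by a factor less than $2$ on $U$. Summing over the tiles proves the claim. ∎

Only $\ln\Delta$ enters $\kappa$. For gradient methods it can be bounded along the realized trajectory.

**Lemma 5.1.** *Let $\xi_{t+1}=\xi_t-\eta_t\nabla\mathcal L_t(\xi_t)$ for $0\le t<T$, and let $\theta=\Sigma\xi_T$ for a fixed invertible matrix $\Sigma$. Let $M\ge1$ bound $|\xi_0|_2$, $\|\Sigma^{\pm1}\|$, and the third derivative of each $\eta_t\mathcal L_t$ on the unit ball about $\xi_t$. Put*

$$J_t=I-\eta_t\nabla^2\mathcal L_t(\xi_t),\qquad j_t=\max(\|J_t\|,\|J_t^{-1}\|),\qquad S=\sum_t\ln j_t.$$

*Then the distortion is at most $TM^2e^{3S+3}$.*

**Proof.** Note that $j_t\ge1$. Within $1/(TM)$ of $\xi_t$, step $t$ has derivative at most $j_te^{1/T}$. By induction, a run starting within $e^{-S-1}/(TM)$ of $\xi_0$ stays in these neighbourhoods. Along it, every composition of consecutive steps has derivative at most $e^{S+1}$. The chain rule writes $D^2\Psi$ as a sum of $T$ terms, each at most $M^2e^{3S+3}$. Finally, $\|D\Psi(\xi_0)^{-1}\|\le Me^S$. ∎

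Thus $\kappa$ grows at most linearly in $S$. If $\eta_t\|\nabla^2\mathcal L_t(\xi_t)\|\le1/2$ for all $t$, then $S\le T$.

### 5.3 The feature-learning regime

All the hypotheses can be verified under the maximal update parametrization, in which training moves the features by an amount of order one at large width [13]. Let every hidden width equal $m$. The matrix $\Sigma$ scales $W^{(2)},\dots,W^{(L)}$ and $b^{(L+1)}$ by $m^{-1/2}$, scales $W^{(L+1)}$ by $m^{-1}$, and leaves the other parameters unchanged. Starting from a standard Gaussian $\xi_0$, run

$$\xi_{t+1}=\xi_t-\eta_tm\nabla_\xi\mathcal L_t(\xi_t),\qquad0\le t<T. \tag{8}$$

Here $\mathcal L_t$ is the mean squared or logistic loss on an arbitrary fixed batch, with inputs in $Z$ and labels in $[-1,1]$. To avoid singular steps, we draw the $T$ step sizes independently and uniformly from $[\eta/2,\eta]$.

**Theorem 5.3.** *There is a constant $C=C(d,L,T,\eta)$ such that, with probability at least $1-C/m$, the network produced by (8) is $((\ln m)^C,m^C)$-regular and $(\ln m)^C$-spectral.*

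**Proof.** We may assume $m$ is large. Appendix A shows that, with probability at least $1-1/m$, the final network is regular with the stated bounds and $|\xi_t|_2\le Cm$ for all $t$. The first three derivatives of $m\mathcal L_t$ are then at most $m^C$ within unit distance of $\xi_t$.

The matrix $m\nabla^2\mathcal L_t(\xi_t)$ is independent of $\eta_t$. Let $\lambda$ be one of its eigenvalues, and let $\delta\le1/2$. The event $|1-\eta_t\lambda|\le\delta$ requires $\lambda\ge1/(2\eta)$, so its conditional probability is at most $8\delta$. Taking $\delta=1/(mP)$ shows that $\|J_t^{-1}\|\le mP$ for all $t$, except with probability $8T/m$.

Lemma 5.1 now bounds the distortion by $m^C$. Apply Theorem 5.2 for each fixed choice of step sizes and average. ∎

In particular, (5) holds for these trained networks for all $\epsilon$ down to $\exp(-m^{1/d}/(\ln m)^C)$. The constants do not depend on the number of samples or their separation.

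## 6 Function regression

Throughout this section and the next, $\theta$ is regular and $\kappa$-spectral, and $K$, $\epsilon$ and $m$ are as in Lemma 3.2. Set

$$\lambda=\epsilon^{K+1},\qquad k=\lceil3C_0Kr^{-2}\ln(1/\epsilon)\rceil.$$

The CK features are among the tangent features. Lemmas 3.1 and 2.1(d) therefore give, for every $v$, a real $q\in\Pi_k$ with

$$\|v^\top\Phi_{\rm CK}-q\|_\infty\le\lambda|v|_2/3. \tag{9}$$

Following [1], let $\|\cdot\|_0$ and $\|\cdot\|_1$ be the training and test norms. We take them to be $L^2$ norms of probability measures on $Z$, and assume

$$\|q\|_1\le2\|q\|_0\qquad\text{for all }q\in\Pi_k. \tag{10}$$

This holds for the tensor Gauss rule with $k+1$ nodes per axis and a uniform test measure. Let $f_{\rm CK}=c_*^\top\Phi_{\rm CK}$, where $c_*$ minimizes $\|f-c^\top\Phi_{\rm CK}\|_0^2+\lambda^2|c|_2^2$.

**Theorem 6.1.** *For every bounded measurable target $f$ and every $g=\gamma^\top\Phi_{\rm NTK}$,*

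$$\|f-f_{\rm CK}\|_1\le\|f-g\|_1+3\|f-g\|_0+6\epsilon|\gamma|_2.$$

*The same holds for every real $g\in\Pi_{\lceil\ln(1/\epsilon)\rceil}$, with $\|g\|_\infty$ in place of $|\gamma|_2$.*

**Proof.** Let $G$ denote $|\gamma|_2$ or $\|g\|_\infty$, as appropriate. By (5) or (3), there is a $\tilde g=c^\top\Phi_{\rm CK}$ with $\|g-\tilde g\|_\infty\le\epsilon G$ and $\lambda|c|_2\le\epsilon G$.

The pair $(f_{\rm CK},\lambda c_*)$ is the orthogonal projection of $(f,0)$ onto the space of pairs $(v^\top\Phi_{\rm CK},\lambda v)$. Hence

$$\|f_{\rm CK}-\tilde g\|_0^2+\lambda^2|c_*-c|_2^2\le\|f-\tilde g\|_0^2+\lambda^2|c|_2^2\le(\|f-g\|_0+2\epsilon G)^2.$$

By (9) and (10),

$$\|f_{\rm CK}-\tilde g\|_1\le2\|f_{\rm CK}-\tilde g\|_0+\lambda|c_*-c|_2\le\sqrt5\,(\|f-g\|_0+2\epsilon G).$$

The triangle inequality finishes the proof, since $2\sqrt5+1<6$. ∎

**Remark 6.1.** In [1], $d=1$ and the two norms are trapezoidal rules with $N$ and $\tau N$ intervals, so $\|\cdot\|_0\le\sqrt\tau\|\cdot\|_1$. The inequality $\|q'\|_{L^2}\le\sqrt3k^2\|q\|_{L^2}$ [19] shows that both rules integrate $q^2$ with relative error at most $2\sqrt3k^2/N$. So (10) holds for $N\ge10k^2$, and every NTK fit $f_{\rm NTK}=\gamma^\top\Phi_{\rm NTK}$ satisfies

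$$\|f-f_{\rm CK}\|_1\le(1+3\sqrt\tau)\|f-f_{\rm NTK}\|_1+6\epsilon|\gamma|_2.$$

The leading constant is independent of the target and the network. The required width and number of nodes grow only polylogarithmically in $1/\epsilon$.

## 7 Logistic regression

Let $N\ge2$ samples be drawn independently from any distribution on $Z\times\{-1,1\}$. Write $\ell_0(g)$ and $\ell_1(g)$ for the empirical and expected values of $\ln(1+e^{-yg(x)})$. Take $\epsilon=N^{-2}$ and $M\ge1$. Let $f_{\rm CK}=c^\top\Phi_{\rm CK}$ minimize $\ell_0$ under the convex constraints $|c|_2\le N^{2K+1}$ and $\|c^\top\Phi_{\rm CK}\|_\infty\le M+1$.

**Theorem 7.1.** *Let $0<\delta<1$. With probability at least $1-\delta$, the following holds for all regular $\kappa$-spectral $\theta$ and all $g=\gamma^\top\Phi_{\rm NTK}$ with $|\gamma|_2\le N$ and $\|g\|_\infty\le M$:*

$$\ell_1(f_{\rm CK})\le\ell_1(g)+CM\sqrt{\frac{(k+1)^d+\ln(1/\delta)}N}.$$

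**Proof.** Let $\mathcal V$ consist of the real $q\in\Pi_k$ with $\|q\|_\infty\le M+2$, and put $D=(k+1)^d$. The vectors of sample values lie in a $D$-dimensional Euclidean ball of radius $(M+2)\sqrt N$. The Rademacher complexity of $\mathcal V$ is therefore at most $(M+2)\sqrt{D/N}$.

The loss is $1$-Lipschitz. Contraction and the bounded differences inequality [20] give, with probability at least $1-\delta$,

$$\sup_{\mathcal V}|\ell_1-\ell_0|\le CM\sqrt{(D+\ln(1/\delta))/N}.$$

By (9), every feasible CK function is within $1/N$ of $\mathcal V$, whatever $\theta$ is. By (5), $g$ is within $1/N$ of a feasible function. Comparing $f_{\rm CK}$ with that function proves the claim. ∎

Since the bound is uniform in $\theta$, the network may be trained on the same samples that are used to refit its last layer.

## 8 Lower bounds

The degree in (3) is optimal up to the factor $\kappa$ when the widths are equal. Indeed, if $(n+1)^d>d_L+1$, some $q\in\Pi_n$ of norm one is at distance one from the CK span [18].

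The next result shows that the exponent $K$ in (5) must grow like $\ln(1/\rho)$, however wide the network is.

**Theorem 8.1.** *Let $d=L=1$ and let $m$ be arbitrary. Let $\bar\theta$ have the input and output weights of its first neuron equal to $1$, and all other entries zero. If $\rho$ and $\epsilon$ are below an absolute constant, then at every point of the cube of side $\rho$ centred at $\bar\theta$,*

$$\Big\|\frac{\partial f_{\rm NN}}{\partial b^{(1)}_1}-c^\top\Phi_{\rm CK}\Big\|_\infty\le\epsilon\quad\Longrightarrow\quad|c|_1\ge\epsilon^{-\ln(1/\rho)/20}.$$

**Proof.** Use the first pre-activation $y$ as the variable. Its range contains $[-\frac12,\frac12]$. The tangent feature is $w\operatorname{sech}^2y$, with $|w-1|\le\rho/2$. By (1), all CK features other than $\tanh y$ are holomorphic and bounded by $1$ for $|y|\le1/\rho$.

Take even parts in $y$, which removes $\tanh y$. Truncate the Taylor series of the remaining features below an even degree $k\ge2$. With $y=s/2$, we obtain a polynomial $q$ of degree less than $k$ such that

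$$u(s)=w\operatorname{sech}^2(s/2)-q(s)\quad\text{satisfies}\quad\|u\|_\infty\le\delta:=\epsilon+|c|_1\rho^k.$$

If $\delta\le1$, Lemma 2.1(b) gives $\|u\|_{E_1}\le6e^k$. By (a) and (c), the $k$th Taylor coefficient of $u$ is then at most $2^k(6e^k\delta)^{1/2}$. By (2), its modulus is $w(k+1)|\alpha_{k+1}|2^{-k}\ge4^{-k}$. Thus $\delta\ge e^{-7k}$, which is also true if $\delta>1$.

Choose the largest even $k$ with $e^{-7k}\ge2\epsilon$. For small $\epsilon$ we have $k\ge\ln(1/\epsilon)/10$. For $\rho\le e^{-16}$ we conclude that $|c|_1\ge\frac12(e^7\rho)^{-k}\ge\rho^{-k/2}$. ∎

Neither (3) nor (5) has an analogue for ReLU. When $d=1$, CK and NTK predictors are piecewise linear with at most $J=\prod_l(d_l+1)$ pieces, so they miss $x^2$ by at least $1/(2J^2)$. Also, a tangent feature with a jump cannot be uniformly approximated by the continuous CK features.

## 9 Discussion

The results give one explanation for the observations in [1]. Analyticity places every normalized NTK predictor exponentially close to a space of polynomials, and it also forces most neurons to be nearly dependent. For generic weights, such strong dependence is possible only once the neurons reproduce those polynomials. The severe ill-conditioning of the last-layer features is therefore tied to their accuracy. Training need not produce any particular distribution of weights. It only has to keep the network regular and avoid compressing the initial randomness too strongly.

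The theorems have clear limits. They are meant for fixed input dimension and depth, and our constants are far too large to certify networks of width $128$. Outside Theorem 5.3, regularity is a hypothesis on the trained network. We show that training preserves the approximation power of the last layer, but not that it improves it.

Finally, the CK may need a much smaller ridge parameter, and hence more working precision, than the NTK. Theorem 8.1 shows that this cost is real in the worst case. It remains open how small the exponent $K$ is for the weights that common optimizers reach after long training.

## Appendix A: Bounding the pre-activations

We prove the regularity used in Theorem 5.3. Fix the step sizes, take $m$ large, and let constants depend on $d,L,T,\eta$. Define the backward signals

$$u^{(L)}=m\,W^{(L+1)\top},\qquad\delta^{(l)}=\tanh'(h^{(l)})\odot u^{(l)},\qquad u^{(l-1)}=W^{(l)\top}\delta^{(l)},$$

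where $\odot$ is the entrywise product. The weight blocks of $m\nabla_\xi f_{\rm NN}$ are $\delta^{(1)}x^\top$, then $m^{-1/2}\delta^{(l)}z^{(l-1)\top}$ for $2\le l\le L$, and $z^{(L)}$. The bias blocks are the $\delta^{(l)}$ and the scalar $\sqrt m$.

**Norm bounds.** Let $\mathcal G_0$ be the event that every block of $\xi_0$ has operator norm at most $C\sqrt m$. Its complement has exponentially small probability.

If the blocks of $\xi_t$ obey such a bound, then $|f_{\rm NN}|\le C$ on $Z$. Also, $h^{(l)}$, $u^{(l)}$ and $m\nabla_\xi f_{\rm NN}$ have Euclidean norm at most $C\sqrt m$. The blocks of $\xi_{t+1}$ then obey the bound with a larger constant. So these estimates hold on $\mathcal G_0$ for all $t\le T$. In particular $|\xi_t|_2\le Cm$, and all the signals are $m^C$-Lipschitz in $x$.

**Dependence on the initialization.** List the signals in the order in which they are computed,

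$$h_0^{(1)},\dots,h_0^{(L)},\ u_0^{(L)},\dots,u_0^{(1)},\ h_1^{(1)},\ \dots,\ h_T^{(L)},$$

and call them $v_1,v_2,\dots$. For thresholds $1=H_0\le H_1\le\cdots$ chosen below, let $\mathcal G_k\subset\mathcal G_{k-1}$ be the event that all entries of $v_k$ are bounded by $H_k$ on $Z$.

We claim that $\xi_0\mapsto v_{k+1}(x)$ is $(CH_k)^C$-Lipschitz on $\mathcal G_k$, uniformly in $x$. Compare two initializations in $\mathcal G_k$, marking the second with tildes. All norms below are Euclidean. Besides sums, the first-layer map and $\tanh$, the computation uses only the following operations:

$$\begin{aligned}
|Wv-\tilde W\tilde v|&\le C(|v-\tilde v|+|\xi_t-\tilde\xi_t|)\quad\text{for a hidden matrix or its transpose},\\
|\tanh'(h)\odot u-\tanh'(\tilde h)\odot\tilde u|&\le|u-\tilde u|+H_k|h-\tilde h|,\\
m^{-1/2}|\delta z^\top-\tilde\delta\tilde z^\top|&\le C(|\delta-\tilde\delta|+|z-\tilde z|),\\
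\sqrt m\,|f_{\rm NN}-\tilde f_{\rm NN}|&\le C(|z^{(L)}-\tilde z^{(L)}|+|\xi_t-\tilde\xi_t|).
\end{aligned}$$

The second line is needed only for signals $u$ that precede $v_{k+1}$, whose entries are at most $H_k$. The fourth controls the change in the loss derivative, which multiplies a gradient of norm at most $C\sqrt m$. Averaging over a batch preserves these bounds. Only boundedly many operations are composed, which proves the claim.

**Concentration.** Suppose $\mathbb P(\mathcal G_k)\ge3/4$. The Gaussian law and $\mathcal G_k$ are invariant under permutations of the neurons within each layer, and training commutes with these permutations. Since $|v_{k+1}(x)|^2\le Cm$, each entry $v$ of $v_{k+1}(x)$ satisfies $\mathbb E[v^2;\mathcal G_k]\le C$. So the set $\mathcal G_k\cap\{|v|\le C\}$ has probability at least $1/2$ for a suitable $C$.

By Gaussian isoperimetry [21], $\xi_0$ is within distance $\ln m$ of this set, except with probability $e^{-(\ln m)^2/2}$. Outside that exception, the Lipschitz bound gives

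$$|v|\le C+(CH_k)^C\ln m\qquad\text{on }\mathcal G_k.$$

Take a union bound over the $m$ entries and a net of $m^C$ points in $Z$. With $H_{k+1}=(CH_k)^C\ln m$, this gives

$$\mathbb P(\mathcal G_k\setminus\mathcal G_{k+1})\le m^Ce^{-(\ln m)^2/2}.$$

There are at most $2L(T+1)$ signals. By induction, all their entries are bounded by $(\ln m)^C$ on $Z$, with probability at least $1-1/m$. ∎
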